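\documentclass[journal, twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\hb}{\bar{h}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Stronger Stam Inequality, and Equality in the Entropy Power Inequality for Stationary Processes of Finite Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cases of equality in Shannon's entropy power inequality are determined for independent stationary processes of finite power, at least one of which has a finite entropy rate. When both rates are finite, equality holds exactly when the processes are Gaussian with proportional covariances up to independent summands of zero Kolmogorov--Sinai entropy. For a process of finite power and finite entropy rate, the limiting entropy rate of normalized sums of independent copies is also found. This rests on a new, optimal inequality: for vectors smoothed by white Gaussian noise, Stam's matrix inequality remains true when the noise variances are added in quadrature. As a further consequence, isotropic subgaussian vectors obey the central limit theorem in Wasserstein distance per coordinate at a rate independent of the dimension.
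\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{hannon} formulated the entropy power inequality (EPI) for stationary ensembles, with entropy counted per degree of freedom~\cite[Thm.~15]{Shannon}. For independent stationary processes with values in $\R^n$, it reads
\begin{equation}\label{epi}
e^{\frac2n\hb(X+Y)}\geq e^{\frac2n\hb(X)}+e^{\frac2n\hb(Y)},
\end{equation}
where $\hb$ is the differential entropy rate. One obtains it by applying the EPI for vectors~\cite{Stam,Blachman} to long blocks.

The equality case does not pass to this limit. For vectors, equality means that the summands are Gaussian with proportional covariances. Rioul~\cite{Rioul} gave a short argument for this, based on a rotation and on independence, and Gavalakis and Kontoyiannis~\cite{GK} removed all moment assumptions on the line. But equality in~\eqref{epi} only says that the entropy deficit of a block is small compared with its length. The stability estimates of~\cite{BBN,CFP,EM} require a spectral gap or log-concavity, and the $L^1$ distance studied in~\cite{EGK} is not controlled by such a deficit. A similar difficulty affects Barron's theorem~\cite{Barron}, according to which the entropy of normalized i.i.d.\ sums tends to that of their Gaussian limit.

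In fact both statements are false for processes. With $\theta_0,\theta_1$ independent and uniform on $[0,2\pi)$, let
\begin{equation}\label{example}
D_k=\sqrt2\cos(\theta_0+k\theta_1+k^2),\qquad k\in\Z.
\end{equation}
This process is stationary and white. It is driven by a unipotent affine map of the torus, so its Kolmogorov--Sinai entropy is zero~\cite{Walters}. By Lemma~\ref{add} below, adding it to Gaussian white noise doubles the power and leaves the entropy rate unchanged. Two independent copies of the result give equality in~\eqref{epi}, and normalized sums of copies never gain entropy. We show that zero-entropy summands are the only obstruction.

A few definitions are needed. Processes are indexed by a countably infinite amenable group $\Gamma$ with identity $e$. The notation $F\to\infty$ refers to finite sets such that $|FC|/|F|\to1$ for every finite nonempty $C\subset\Gamma$; the reader may think of intervals in $\Z$ or cubes in $\Z^d$. A \emph{process} $X=(X_k)_{k\in\Gamma}$ takes values in $\R^n$, has finite power $\|X\|^2=\E|X_e|^2$, and is stationary: $(X_{gk})_k$ has the same law for all $g$. Processes considered together are jointly stationary. No ergodicity or mixing is assumed. The entropy rate is
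\begin{equation}\label{rate}
\hb(X)=\lim_{F\to\infty}\frac{h(X_F)}{|F|}\in[-\infty,\infty);
\end{equation}
see Appendix~\ref{A}. Logarithms are natural, and $Z$ denotes a standard Gaussian vector or white process, independent of everything else.

A \emph{factor} of $X$ is a family $\alpha_g=\phi((X_{gk})_k)$ with $\phi$ measurable. A process has \emph{zero entropy} if each of its finite-valued factors has rate zero, that is, $H(\alpha_F)=o(|F|)$. The finite-valued factors of $X$ of rate zero generate its Pinsker $\sigma$-algebra $\Pi(X)$. We write
\begin{equation}
X^\circ_k=\E\{X_k\mid\Pi(X)\}.
\end{equation}
For a K-process, $\Pi(X)$ is trivial and $X^\circ$ is just the mean.

\begin{theorem}[Equality]\label{equality}
Let $X,Y$ be independent stationary processes of finite power with $\hb(X)>-\infty$. Equality holds in~\eqref{epi} if and only if
\begin{itemize}
\item either $Y$ has zero entropy,
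\item or $X-X^\circ$ and $Y-Y^\circ$ are Gaussian, and their covariances are positive multiples of each other.
\end{itemize}
In the second case $X-X^\circ$ is independent of $X^\circ$, and likewise for $Y$.
\end{theorem}

Let $\W$ denote the quadratic Wasserstein distance.

\begin{theorem}[Convergence]\label{convergence}
Let $X^1,X^2,\ldots$ be independent copies of a stationary process $X$ of finite power, and $S^m=(X^1+\dots+X^m)/\sqrt m$. Let $G$ be the centered Gaussian process with the covariance of $X-X^\circ$. Then
\begin{equation}\label{dbar}
\lim_{m\to\infty}\ \sup_F\ \frac{1}{|F|}\W^2\bigl((S^m-(S^m)^\circ)_F,\,G_F\bigr)=0.
\end{equation}
If $\hb(X)>-\infty$, then also $\hb(S^m)\to\hb(G)$.
\end{theorem}

Here~\eqref{dbar} is convergence in the quadratic version of Ornstein's $\bar d$-distance~\cite{GNS}. For a real process on $\Z$, the Szeg\H{o}--Kolmogorov formula gives the limiting rate as
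\begin{equation}
\hb(G)=\frac1{4\pi}\int_{-\pi}^{\pi}\log\bigl(2\pi e\,(f_X-f_{X^\circ})\bigr),
\end{equation}
where $f$ is the density of the absolutely continuous part of the spectrum, normalized so that $f_Z=1$. Thus, when $\hb(X)>-\infty$, Barron's conclusion holds exactly when $X^\circ$ has singular spectrum.

Theorem~\ref{convergence} comes from a finite-dimensional inequality. For a random vector $V\in\R^q$ and $s>0$, define
\begin{equation}
\K_V(s)=\J(V+\sqrt s\,Z)^{-1}-s\I,
\end{equation}
where $\J$ is the Fisher information matrix. For Gaussian $V$ this is the covariance of $V$. Stam's inequality, in its matrix form~\cite{Zamir}, says that $\K$ is superadditive when the noise variances add. It turns out to be enough that their \emph{squares} add.

\begin{theorem}[Stam's inequality in quadrature]\label{quad}
Let $V_1,\ldots,V_m\in\R^q$ be independent and $s,s_1,\ldots,s_m>0$. If $s^2\geq s_1^2+\dots+s_m^2$, then
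\begin{equation}\label{stam}
\K_{V_1+\dots+V_m}(s)\succeq\K_{V_1}(s_1)+\dots+\K_{V_m}(s_m).
\end{equation}
If $s^2<s_1^2+\dots+s_m^2$, then~\eqref{stam} fails for some bounded real variables.
\end{theorem}

With $m$ equal terms, the noise variance on the left is smaller by a factor $\sqrt m$ than in Stam's inequality. This gain is what produces a central limit theorem.

\begin{theorem}[Dimension-free central limit theorem]\label{clt}
Let $V\in\R^q$ be centered with finite covariance $\Sigma$. Let $S_m$ be the sum of $m$ independent copies divided by $\sqrt m$, let $G\sim\mathcal N(0,\Sigma)$, and put $\omega(\tau)=\E\,|\E\{V\mid\sqrt\tau V+Z\}|^2$. For every $\tau>0$,
\begin{equation}\label{general}
\W^2(S_m,G)\leq2\,\omega(\tau)+\frac{2q}{\tau\sqrt m}.
\end{equation}
If $\Sigma=\I$ and $\E\,e^{\theta\cdot V}\leq e^{\sigma^2|\theta|^2/2}$ for all $\theta$, then
\begin{equation}\label{subg}
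\frac{\W^2(S_m,G)}{q}\leq4\varepsilon_m,\quad
\varepsilon_m=\frac{\sigma^2}{\sqrt m}\log\Bigl(1+\frac{\sqrt m}{\sigma^2}\Bigr).
\end{equation}
If in addition $\J(V)\preceq\kappa\I$, the relative entropy satisfies $\KL(S_m\|G)\leq\kappa q\varepsilon_m/2$.
\end{theorem}

The closest earlier limit theorems fall into three groups:
\begin{itemize}
\item the bounds of~\cite{Zhai,Bonis,EMZ} for bounded vectors or finite fourth moments. For isotropic vectors they bound $\W^2$ by a quantity of order at least $q^2/m$, and so need $m\gg q$ to make the error per coordinate small;
\item bounds of order $q/m$ under a spectral gap or strong log-concavity~\cite{CFP2,EMZ}. These assumptions exclude, for instance, discrete vectors. We do not know whether~\eqref{subg} can be improved to order $1/m$;
\item the work of Lindenstrauss, Meiri and Peres~\cite{LMP}, where convolutions of invariant measures on the circle approach maximal entropy. Theorem~\ref{convergence} is a Gaussian counterpart.
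\end{itemize}

Section~\ref{II} proves Theorem~\ref{quad}, and Section~\ref{III} identifies $X^\circ$ as the part of $X$ that can be estimated through arbitrarily strong noise. Theorems~\ref{clt} and~\ref{convergence} follow in Section~\ref{IV}. Section~\ref{V} proves Theorem~\ref{equality} by applying Rioul's equality argument~\cite[\S~IV]{Rioul} to conditional means in place of transport maps.

\section{From Sums of Variances to Sums of Squares}\label{II}

The proof of Theorem~\ref{quad} couples all the noises through a single Gaussian vector. It combines Stam's projection of scores with a Hermite expansion, as in Brown~\cite{Brown}, and with the orthogonality of independent contributions, as in Madiman and Barron~\cite{MB}. A different inequality with a shared Gaussian summand is due to Courtade~\cite{Courtade}.

\begin{proof}[Proof of Theorem~\ref{quad}]
Take $Z_0\sim\mathcal N(0,s\I)$ and $Z_j'\sim\mathcal N(0,(s_j-s_j^2/s)\I)$, independent of each other and of the $V_j$. Put
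\begin{equation}
Z_j=\frac{s_j}{s}Z_0+Z_j',\qquad T=V_1+\dots+V_m+Z_0.
\end{equation}
Then $Z_j\sim\mathcal N(0,s_j\I)$, and $Z_0-Z_j$ is independent of $Z_j$. Up to sign, the scores of $V_j+Z_j$ and $T$ are
\begin{equation}
\xi_j=\frac{\E\{Z_j\mid V_j+Z_j\}}{s_j},\qquad\eta=\frac{\E\{Z_0\mid T\}}{s}.
\end{equation}
Their covariances $\J_j$ and $\J(T)$ are finite. They are invertible because no density is constant in a direction.

By construction $\E\{Z_j\mid T\}=s_j\eta$. Also, $T$ is the sum of $V_j+Z_j$ and a vector independent of $(V_j,Z_j)$. Hence $\E\{Z_j\mid V_j+Z_j,T\}=s_j\xi_j$, and so $\E\{\xi_j\mid T\}=\eta$. Write $\K_j=\J_j^{-1}-s_j\I$ and $\K=\sum_j\K_j$, and define the centered vectors
\begin{equation}
U_j=\J_j^{-1}\xi_j-Z_j.
\end{equation}
Since $\E\,\xi_jZ_j^{\mathsf T}=s_j\J_j$, they satisfy
\begin{equation}\label{U}
\E\,U_jZ_j^{\mathsf T}=0,\quad\Cov U_j=\K_j,\quad\E\{U_j\mid T\}=\K_j\eta.
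\end{equation}
Now average out the private noises $Z'_j$ by setting
\begin{equation}
M=Z_0+\sum_j\E\{U_j\mid V_j,Z_0\}.
\end{equation}
Each conditional expectation is unchanged if we condition on all of $V_1,\ldots,V_m,Z_0$, which determine $T$. Therefore $\E\{M\mid T\}=(s\I+\K)\eta$, and
\begin{equation}\label{proj}
(s\I+\K)\,\J(T)\,(s\I+\K)\preceq\Cov M.
\end{equation}

To bound $\Cov M$, fix $v\in\R^q$ and split $v\cdot U_j=a_j+b_j$, where $a_j=\E\{v\cdot U_j\mid Z_j\}$. Then
\begin{equation}
v\cdot M=v\cdot Z_0+\sum_j\bar a_j+\sum_j\bar b_j
\end{equation}
with $\bar a_j=\E\{a_j\mid Z_0\}$ and $\bar b_j=\E\{b_j\mid V_j,Z_0\}$. Given $Z_0$, the $\bar b_j$ are independent and centered. They are thus orthogonal to each other and to all functions of $Z_0$, and $\E\,\bar b_j^2\leq\E\,b_j^2$.

By~\eqref{U}, the Hermite expansion of $a_j$ has no terms of degree $0$ or $1$. The correlation coefficient of $Z_j$ and $Z_0$ is $(s_j/s)^{1/2}$, so conditioning on $Z_0$ multiplies the terms of degree $l$ by $(s_j/s)^{l/2}$. It follows that $\bar a_j$ is orthogonal to $v\cdot Z_0$ and that $\E\,\bar a_j^2\leq(s_j/s)^2\,\E\,a_j^2$. By the triangle and Cauchy--Schwarz inequalities,
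\begin{equation}
\E\Bigl(\sum_j\bar a_j\Bigr)^2\leq\Bigl(\sum_j\frac{s_j^2}{s^2}\Bigr)\sum_j\E\,a_j^2\leq\sum_j\E\,a_j^2.
\end{equation}
As $\E\,a_j^2+\E\,b_j^2=v^{\mathsf T}\K_jv$, we get $\Cov M\preceq s\I+\K$. With~\eqref{proj} this gives $\J(T)\preceq(s\I+\K)^{-1}$, which is~\eqref{stam}.

For optimality, let $V$ be real and bounded, with third cumulant $c$. The low signal-to-noise expansion of the minimum mean-squared error~\cite{GWSV}, combined with~\eqref{AK} below, gives
\begin{equation}
\K_V(s)=\Var V-\frac{c^2}{2s^2}+O(s^{-3}),\qquad s\to\infty.
\end{equation}
If~\eqref{stam} holds for all bounded real variables at $(s,s_1,\ldots,s_m)$, then by scaling it holds at $(rs,rs_1,\ldots,rs_m)$. Letting $r\to\infty$ yields $(\sum c_j)^2/s^2\leq\sum c_j^2/s_j^2$. The choice $c_j=s_j^2$ gives $\sum s_j^2\leq s^2$.
\end{proof}

On the line, Theorem~\ref{quad} integrates to a stronger EPI, proved in Appendix~\ref{B}. Let $N(V)=e^{2h(V)}/(2\pi e)$.

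\begin{corollary}\label{scalar}
For independent real $V_1,V_2$ of finite variance and $s,s_1,s_2>0$ with $s^2\geq s_1^2+s_2^2$,
\begin{equation}
N(V_1+V_2+\sqrt s\,Z)-s\geq\sum_{j=1}^2\bigl(N(V_j+\sqrt{s_j}\,Z)-s_j\bigr).
\end{equation}
\end{corollary}

The classical EPI gives this for $s\geq s_1+s_2$.

\section{From Weak Observations to Zero Entropy}\label{III}

Observe a process $X$ through $O^t=tX+B^t$, where the $(B^t_k)_{t\geq0}$, $k\in\Gamma$, are independent standard Brownian motions in $\R^n$, independent of $X$. Put
\begin{equation}
\hat X^t=\E\{X\mid O^t\},\qquad\mmse_X(t)=\|X-\hat X^t\|^2.
\end{equation}
The I-MMSE relation~\cite{GSV} passes to rates (Appendix~\ref{A}):
\begin{equation}\label{immse}
\hb(X+Z/\sqrt t)=\frac n2\log\frac{2\pi e}{t}+\frac12\int_0^t\mmse_X(u)\,\mathrm du,
\end{equation}
and this tends to $\hb(X)$ as $t\to\infty$.

We use a standard approximation. If $\alpha$ is a finite-valued factor of $X$ and $\delta>0$, martingale convergence provides a finite set $C$ and a finite-valued quantizer $Q$ with $H(\alpha_e\mid Q(X)_C)\leq\delta$. By stationarity,
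\begin{equation}\label{local}
H(\alpha_F\mid Q(X)_{FC})\leq\delta|F|.
\end{equation}
Applied to a pair of processes, this shows that a pair of zero-entropy processes has zero entropy. So does any linear combination of them.

\begin{lemma}\label{add}
If $D$ has zero entropy, then $\hb(X+D)=\hb(X)$, whether or not $D$ is independent of $X$.
\end{lemma}

\begin{proof}
For a finite-valued quantizer $Q$, conditioning on $Q(D)_F$ gives
\begin{equation*}
h((X+D)_F)\leq H(Q(D)_F)+h((X+D-Q(D))_F).
\end{equation*}
Hence $\hb(X+D)\leq\hb(X+D-Q(D))$. Let $\|D-Q(D)\|\to0$. Upper semicontinuity of $\hb$ (Appendix~\ref{A}) yields $\hb(X+D)\leq\hb(X)$. For the reverse inequality, replace $(X,D)$ by $(X+D,-D)$.
\end{proof}

For processes on $\Z$, results close to the next lemma appear in the work of Pinsker and Prelov on weak signals~\cite{PP} and of Furstenberg, Peres and Weiss on perfect filtering~\cite{FPW}. We prove the form that we need.

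\begin{lemma}\label{weak}
The process $X^\circ$ has zero entropy and is a function of $O^t$ for every $t>0$. Moreover $\|\hat X^t-X^\circ\|\to0$ as $t\downarrow0$, and the map $X\mapsto X^\circ$ is linear and idempotent.
\end{lemma}

\begin{proof}
Let $\mathcal G_t=\sigma(O^u:u\leq t)$. It is generated by $O^t$ and the bridge $(B^u-\frac utB^t)_{u\leq t}$, which is independent of $(X,O^t)$. Thus $\hat X^t=\E\{X\mid\mathcal G_t\}$, and by reverse martingale convergence $\hat X^t$ tends in $L^2$ to $D=\E\{X\mid\bigcap_{t>0}\mathcal G_t\}$.

For every $t>0$, the pair $(X,D)$ is independent of the increments of $B$ after time $t$. It is therefore independent of $B$. Since $D$ is a function of $(X,B)$, it is a function of $X$ alone, and a factor by stationarity. In particular the bridge is independent of $(D,O^t)$, so $D=\E\{D\mid\mathcal G_t\}=\E\{D\mid O^t\}$ is also a factor of $O^t$.

Let $\alpha$ be a finite-valued factor of $D$. Applying~\eqref{local} to both $X$ and $O^t$, with a common set $C$, we get
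\begin{align}
H(\alpha_F)&\leq I(X_{FC};O^t_{FC})+2\delta|F|\notag\\
&\leq\tfrac t2\|X\|^2|FC|+2\delta|F|.
\end{align}
Since $t$ and $\delta$ are arbitrary, $D$ has zero entropy. Hence it is $\Pi(X)$-measurable.

Next let $\alpha$ be any finite-valued process of rate zero, jointly stationary with $X$, and take $B$ independent of both. Then
\begin{equation}
I(X_F;O^t_F\mid\alpha_F)\geq I(X_F;O^t_F)-H(\alpha_F).
\end{equation}
By Appendix~\ref{A}, knowledge of $\alpha$ therefore does not lower the integral of the mean-squared error over $[0,t]$. So $\E\{X\mid O^u,\alpha\}=\hat X^u$ for almost every $u$, whence $\E\{X-\hat X^u\mid\alpha\}=0$. Letting $u\downarrow0$ gives $\E\{X-D\mid\alpha\}=0$.

Taking for $\alpha$ the factors of $X$ of rate zero, which form a directed family, we obtain $D=X^\circ$. Taking quantizations, we see that $X-X^\circ$ is orthogonal to every zero-entropy process jointly stationary with $X$. Thus $X^\circ$ is the orthogonal projection of $X$ on the linear space of such processes, which proves the last claim.
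\end{proof}

\section{Proof of the Limit Theorems}\label{IV}

For a random vector $V$, let $\A_V(t)$ be the error covariance of $\E\{V\mid\sqrt tV+Z\}$. With $s=1/t$, the expression of the score used in Section~\ref{II} gives $\A_V(t)=s\I-s^2\J(V+\sqrt sZ)$. Equivalently,
\begin{equation}\label{AK}
\A_V(t)=\Phi_t\bigl(\K_V(1/t)\bigr),\quad\Phi_t(\K)=\K(\I+t\K)^{-1}.
\end{equation}
On positive semidefinite matrices, $\Phi_t$ preserves the order, and $\Phi_t(\K)$ is at most $\K$ and at most $\I/t$. In the setting of Theorem~\ref{clt}, the Cram\'er--Rao inequality then gives $\A_V(\tau)\preceq\K_V(1/\tau)\preceq\Sigma$. Hence
\begin{equation}\label{omega}
0\leq\tr\bigl(\Sigma-\K_V(1/\tau)\bigr)\leq\omega(\tau).
\end{equation}
Apply Theorem~\ref{quad} to $m$ copies of $V/\sqrt m$, with $s_j=1/(m\tau)$. Since $\K_{cV}(c^2s)=c^2\K_V(s)$, we obtain the key bound
\begin{equation}\label{key}
\A_{S_m}(t)\succeq\Phi_t\bigl(\K_V(1/\tau)\bigr)\quad\text{for }0<t\leq\tau\sqrt m.
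\end{equation}
It is turned into a coupling by a simple form of the martingale embedding of Eldan, Mikulincer and Zhai~\cite{EMZ}.

\begin{lemma}\label{embed}
If $S$ is centered with covariance $\Sigma$ and $G\sim\mathcal N(0,\Sigma)$, then
\begin{equation}
\W^2(S,G)\leq2\tr\Sigma-2\int_0^\infty\tr\bigl(\A_S(t)^2\bigr)\,\mathrm dt.
\end{equation}
\end{lemma}

\begin{proof}
Let $\hat S^t=\E\{S\mid tS+B^t\}$. The innovation $\beta^t=B^t+\int_0^t(S-\hat S^u)\,\mathrm du$ is a standard Brownian motion~\cite[Ch.~7]{LS}. For $r>0$, the vector $G_0=\int_0^r\A_S(t)\,\mathrm d\beta^t$ is therefore Gaussian with covariance $\mathbf C=\int_0^r\A_S(t)^2\,\mathrm dt$. Since $S$ is independent of $B$ and $\E\,S(S-\hat S^t)^{\mathsf T}=\A_S(t)$, we also have $\E\,SG_0^{\mathsf T}=\mathbf C$. Thus $\Cov(S-G_0)=\Sigma-\mathbf C\succeq0$.

With an independent $G_1\sim\mathcal N(0,\Sigma-\mathbf C)$, the sum $G_0+G_1$ has the law of $G$, and $\E|S-G_0-G_1|^2=2\tr(\Sigma-\mathbf C)$. Let $r\to\infty$.
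\end{proof}

\begin{proof}[Proof of Theorem~\ref{clt}]
The trace of the square is monotone on positive semidefinite matrices, and $\partial_t\Phi_t(\K)=-\Phi_t(\K)^2$. With $\K=\K_V(1/\tau)$ and $r=\tau\sqrt m$, the bounds \eqref{omega} and~\eqref{key} give
\begin{align}
\int_0^r\tr\bigl(\A_{S_m}(t)^2\bigr)\,\mathrm dt&\geq\tr\bigl(\K-\Phi_r(\K)\bigr)\notag\\
&\geq\tr\Sigma-\omega(\tau)-q/r.
\end{align}
Lemma~\ref{embed} now gives~\eqref{general}.

Suppose that $V$ is isotropic and subgaussian as stated. By the Gibbs variational principle, a law with mean $x$ has relative entropy at least $|x|^2/(2\sigma^2)$ with respect to the law of $V$. Applied to conditional laws, this shows that for any observation $O$,
\begin{equation}\label{info}
\E\,|\E\{V\mid O\}|^2\leq2\sigma^2I(V;O).
\end{equation}
Since $I(V;\sqrt\tau V+Z)\leq\tau q/2$, we get $\omega(\tau)\leq q\min(1,\sigma^2\tau)$. Integrating,
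\begin{equation}\label{integral}
\int_0^\infty\frac{\omega(t/\sqrt m)}{(1+t)^2}\,\mathrm dt\leq q\varepsilon_m.
\end{equation}
For each $t$, use~\eqref{key} with $\tau=t/\sqrt m$. Every eigenvalue $k$ of $\K_V(1/\tau)$ lies in $[0,1]$, so $\Phi_t(k)^2\geq(1-2(1-k))/(1+t)^2$. By~\eqref{omega},
\begin{equation}
\tr\bigl(\A_{S_m}(t)^2\bigr)\geq\frac{q-2\omega(t/\sqrt m)}{(1+t)^2},
\end{equation}
and~\eqref{subg} follows from Lemma~\ref{embed} and~\eqref{integral}.

If $\J(V)\preceq\kappa\I$, the classical matrix Stam inequality gives $k\geq1/\kappa$. Therefore
\begin{equation}
\frac1{1+t}-\Phi_t(k)=\frac{1-k}{(1+t)(1+tk)}\leq\frac{\kappa(1-k)}{(1+t)^2}.
\end{equation}
The last claim follows from \eqref{omega}, \eqref{key}, \eqref{integral} and the representation~\cite{GSV,VG}
\begin{equation*}
\KL(S_m\|G)=\frac12\int_0^\infty\Bigl(\frac q{1+t}-\tr\A_{S_m}(t)\Bigr)\mathrm dt.\qedhere
\end{equation*}
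\end{proof}

Some condition on $\omega$ is necessary. Let $\Sigma=\I$, couple $G$ optimally with $S_m$, and let $O$ consist of the observations $\sqrt\tau V_j+Z_j$ of the $m$ summands in fresh independent standard Gaussian noises. Then $\E|\E\{S_m\mid O\}|^2=\omega(\tau)$ and $I(G;O)\leq m\tau q/2$. By~\eqref{info} applied to $G$,
\begin{equation}
\sqrt{\omega(\tau)}\leq\W(S_m,G)+\sqrt{m\tau q}.
\end{equation}
So, over any family of isotropic vectors of arbitrary dimensions, $\W^2(S_m,G)/q\to0$ uniformly as $m\to\infty$ if and only if $\omega(\tau)/q\to0$ uniformly as $\tau\downarrow0$.

\begin{proof}[Proof of Theorem~\ref{convergence}]
By Lemmas~\ref{add} and~\ref{weak}, we may replace $X$ by $X-X^\circ$. Then $X$ is centered, $X^\circ=(S^m)^\circ=0$, and $\|\hat X^\tau\|\to0$ as $\tau\downarrow0$. For the vector $V=X_F$, Jensen's inequality gives $\omega(\tau)\leq|F|\,\|\hat X^\tau\|^2$. By~\eqref{general},
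\begin{equation}
\frac1{|F|}\W^2(S^m_F,G_F)\leq2\|\hat X^\tau\|^2+\frac{2n}{\tau\sqrt m}
\end{equation}
for every $F$. Taking $\tau=m^{-1/4}$ proves~\eqref{dbar}.

Now let $\hb(X)>-\infty$. We have
\begin{equation}\label{sandwich}
\mmse_X(t)\leq\mmse_{S^m}(t)\leq\mmse_G(t).
\end{equation}
The first inequality holds because an observation of $S^m$ can be formed from separate observations of the copies. The second holds because linear estimation performs equally on $S^m$ and $G$, and is optimal for $G$. By~\eqref{immse},
\begin{equation}
\hb(G)-\hb(S^m)=\frac12\int_0^\infty\bigl(\mmse_G(t)-\mmse_{S^m}(t)\bigr)\,\mathrm dt.
\end{equation}
By~\eqref{sandwich}, the integrand is dominated by the one for $m=1$, which is integrable.

For $0\preceq\K\preceq\Sigma$ we have $\tr(\Phi_t(\Sigma)-\Phi_t(\K))\leq\tr(\Sigma-\K)$, since the eigenvalues are ordered and $\Phi_t$ is $1$-Lipschitz on $[0,\infty)$. Use \eqref{omega} and~\eqref{key} with $V=X_F$ and $\tau=t/\sqrt m$, divide by $|F|$, and let $F\to\infty$. This bounds the integrand by $\|\hat X^{t/\sqrt m}\|^2$, which tends to $0$. Dominated convergence completes the proof.
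\end{proof}

\section{The Case of Equality}\label{V}

Both conditions of Theorem~\ref{equality} are sufficient by Lemma~\ref{add}. In the first case, $\hb(Y)=\hb(0)=-\infty$ and $\hb(X+Y)=\hb(X)$. In the second, removing $X^\circ$ and $Y^\circ$ changes none of the three rates and leaves Gaussian processes with proportional covariances. Assume from now on that equality holds in~\eqref{epi}.

Suppose first that $\hb(Y)=-\infty$. Then $\hb(X+Y)=\hb(X)$, that is, $I(Y_F;X_F+Y_F)=o(|F|)$. By data processing, this remains true after adding $Z/\sqrt t$ to $X$. By~\eqref{immse}, the functions $\mmse_{X+Y}$ and $\mmse_X$ have the same integral over $[0,t]$. Dividing by $t$ and letting $t\downarrow0$, we obtain from Lemma~\ref{weak}
\begin{equation}
\|(X-X^\circ)+(Y-Y^\circ)\|^2=\|X-X^\circ\|^2.
\end{equation}
The two summands on the left are independent and centered. Hence $Y=Y^\circ$, which has zero entropy.

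Suppose now that both rates are finite. Choose $\lambda\in(0,1)$ so that $X/\sqrt\lambda$ and $Y/\sqrt{1-\lambda}$ have equal rates, and rename these processes $X$ and $Y$. Equality then means that $S=\sqrt\lambda X+\sqrt{1-\lambda}\,Y$ satisfies
\begin{equation}\label{linear}
\hb(S)=\lambda\hb(X)+(1-\lambda)\hb(Y).
\end{equation}
Let $O$ and $O'$ be independent observations of $X$ and $Y$ at time $t$. Then $\sqrt\lambda\,O+\sqrt{1-\lambda}\,O'$ is an observation of $S$, and as in~\cite{VG},
\begin{multline}
\mmse_S(t)-\lambda\,\mmse_X(t)-(1-\lambda)\,\mmse_Y(t)\\
=\bigl\|\sqrt\lambda\hat X^t+\sqrt{1-\lambda}\,\hat Y^t-\hat S^t\bigr\|^2.
\end{multline}
By \eqref{immse} and~\eqref{linear}, this vanishes for almost every $t$. Fix such a $t$. Writing the conditional means as functions of the observations, we have
\begin{equation}\label{functional}
\sqrt\lambda\,\hat x(o)+\sqrt{1-\lambda}\,\hat y(o')=\hat s\bigl(\sqrt\lambda\,o+\sqrt{1-\lambda}\,o'\bigr)
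\end{equation}
almost everywhere. The left side thus does not depend on the second rotated coordinate $\sqrt{1-\lambda}\,o-\sqrt\lambda\,o'$. We differentiate in that coordinate, which needs some justification in infinite dimension.

Let $\mu_o$ be the conditional law of $X$ given $O=o$, and let $\theta\in(\R^n)^\Gamma$ have finite support. The law of $(X,O-\theta)$ has the positive density
\begin{equation}
\exp\bigl(\theta\cdot x-\theta\cdot o/t-|\theta|^2/(2t)\bigr)
\end{equation}
with respect to that of $(X,O)$. So translation by $\theta$ preserves the null sets of $O$, and by Bayes' rule, for almost every $o$,
\begin{equation}\label{tilt}
\mu_{o+\theta}(\mathrm dx)=e^{\theta\cdot x-\Lambda_o(\theta)}\mu_o(\mathrm dx),
\end{equation}
where $\Lambda_o(\theta)=\log\int e^{\theta\cdot x}\mu_o(\mathrm dx)<\infty$.

Let $\Theta$ be the countable set of finitely supported $\theta$ with coordinates in $\mathbb Q(\sqrt\lambda,\sqrt{1-\lambda})$. Outside a single null set, \eqref{tilt} holds for all $\theta\in\Theta$. By convexity, $\Lambda_o$ is then finite at every finitely supported $\theta$, hence smooth in any finite set of coordinates. At $\theta\in\Theta$, its gradient and Hessian are the mean and covariance of $\mu_{o+\theta}$. Define $\mu'_{o'}$ and $\Lambda'_{o'}$ in the same way for $Y$.

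Replacing $(o,o')$ by $(o+\sqrt{1-\lambda}\,\theta,\,o'-\sqrt\lambda\,\theta)$ leaves the right side of~\eqref{functional} unchanged. So, for almost every $(o,o')$,
\begin{equation}
\sqrt\lambda\,\nabla\Lambda_o(\sqrt{1-\lambda}\,\theta)+\sqrt{1-\lambda}\,\nabla\Lambda'_{o'}(-\sqrt\lambda\,\theta)
\end{equation}
is constant over $\theta\in\Theta$, and by continuity over all finitely supported $\theta$. Differentiating at $\theta=0$ gives
\begin{equation}
\Cov(\mu_O)=\Cov(\mu'_{O'})\quad\text{a.s.}
\end{equation}
The two sides are independent, so both equal one deterministic covariance $\A$.

Because translations preserve null sets, $\mu_{o+\theta}$ also has covariance $\A$, for almost every $o$ and all $\theta\in\Theta$. Hence $\Lambda_o$ has constant Hessian $\A$, and $\mu_o$ is Gaussian. (For vectors, the link between the EPI deficit and the fluctuation of the conditional covariance is due to Eldan and Mikulincer~\cite{EM}.)

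We have shown that $X-\hat X^t$ is a centered Gaussian process independent of $O$. By Lemma~\ref{weak}, it is independent of $X^\circ$. The same holds for $Y-\hat Y^t$, with the same covariance. Now let $t\downarrow0$ along admissible values. By Lemma~\ref{weak}, these processes converge in $L^2$ to $X-X^\circ$ and $Y-Y^\circ$. Gaussianity, equality of covariances and independence pass to the limit. Undoing the scaling proves Theorem~\ref{equality}.\hfill\qedsymbol

\bigskip

Equality cases of the EPI govern blind source separation~\cite{RZ}. Theorem~\ref{equality} gives the exact criterion for instantaneous mixtures of sources with arbitrary memory.

\begin{corollary}
Let $X^1,\ldots,X^r$ be independent real stationary processes of finite power and finite entropy rate. For an invertible matrix $(a_{ij})$, put $Y^i=\sum_ja_{ij}X^j$. The mutual information rate $\sum_i\hb(Y^i)-\hb(Y^1,\ldots,Y^r)$ vanishes only at scaled permutation matrices if and only if no two of the processes $X^j-(X^j)^\circ$ are Gaussian with proportional covariances.
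\end{corollary}

\begin{proof}
Scale the sources so that $\hb(X^j)=0$. The rate in question is then $\sum_i\hb(Y^i)-\log|\det(a_{ij})|$. By~\eqref{epi}, $\hb(Y^i)\geq\frac12\log\sum_ja_{ij}^2$. If the rate vanishes, Hadamard's inequality forces equality in each row, hence in~\eqref{epi} for any two nonzero terms of a row. Unless the matrix is a scaled permutation, such a pair exists, and Theorem~\ref{equality} applies to it. Conversely, rotating two such sources by $\pi/4$ leaves both entropy rates equal to $0$, again by Theorem~\ref{equality}.
\end{proof}

\appendices
\section{}\label{A}

The following facts about rates are standard. A proof is included to cover general amenable groups.

\begin{proposition}
Let $X$ be a stationary process of finite power.
\begin{enumerate}
\item The limit~\eqref{rate} exists and equals $\inf_Ch(X_C)/|C|$. The same holds for the entropy of a finite-valued process.
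\item If $\|X^l-X\|\to0$, then $\limsup\hb(X^l)\leq\hb(X)$.
\item As $F\to\infty$, we have $\tr\A_{X_F}(t)/|F|\to\mmse_X(t)$ and $I(X_F;O^t_F)/|F|\to\frac12\int_0^t\mmse_X$. For a finite-valued process $\alpha$ with $(X,\alpha)$ independent of $B$, the same holds conditionally on $\alpha_F$, the limiting error being that of $\E\{X\mid O^t,\alpha\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
1) Put
\begin{equation*}
\Delta(F)=\KL(X_F\|Z_F)=\tfrac{|F|}2\bigl(n\log2\pi+\|X\|^2\bigr)-h(X_F).
\end{equation*}
Order $F$ and write $\Delta(F)=\sum_{k\in F}d_k$ by the chain rule, with $d_k\geq0$. By convexity of relative entropy, $\Delta(F')\leq\sum_{k\in F'}d_k$ for $F'\subset F$. Sum this over the sets $F'=gC$ contained in $F$. There are at least $(1-o(1))|F|$ such $g$, and each $k$ is counted at most $|C|$ times. Thus $\liminf\Delta(F)/|F|\geq\Delta(C)/|C|$ for every $C$, which is the claim. In the finite-valued case, use the uniform reference measure.

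2) Each $h(X_C)$ is upper semicontinuous under $L^2$ convergence, because relative entropy is lower semicontinuous. So is the infimum in 1).

3) The error in estimating $X_k$ from $O^t_F$ lies between $\mmse_X(t)$ and $\|X\|^2$. If $kC\subset F$, it is at most the error in estimating $X_e$ from $O^t_C$. The latter decreases to $\mmse_X(t)$ as $C$ increases to $\Gamma$, and all but $o(|F|)$ points of $F$ satisfy $kC\subset F$. This proves the first limit. The second follows from $I(X_F;O^t_F)=\frac12\int_0^t\tr\A_{X_F}$~\cite{GSV} by bounded convergence. The conditional case is identical.
\end{proof}

Part 3) gives~\eqref{immse}. Its limit as $t\to\infty$ follows from part 2) and the inequality $\hb(X+Z/\sqrt t)\geq\hb(X)$.

\section{Proof of Corollary~\ref{scalar}}\label{B}

Put $V_0=V_1+V_2$ and $s_0=s$. By continuity we may assume $s_0^2>s_1^2+s_2^2$. The function $N_j(r)=N(V_j+\sqrt rZ)$ satisfies $r\leq N_j(r)\leq r+\Var V_j$. By de Bruijn's identity, $N_j'(r)=N_j(r)/(\K_{V_j}(r)+r)>0$.

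For $u\geq0$, define $s_j(u)$ by $N_j(s_j(u))=e^uN_j(s_j)$, and write $k_j(u)=\K_{V_j}(s_j(u))\geq0$. Then $s_j'=k_j+s_j$. As long as $\gamma=s_0^2-s_1^2-s_2^2$ is positive, Theorem~\ref{quad} gives $k_0\geq k_1+k_2$, and
\begin{equation}
\gamma'/2=\gamma+s_0k_0-s_1k_1-s_2k_2\geq\gamma.
\end{equation}
So $\gamma$ stays positive for all $u\geq0$.

The bounded functions $p_j(u)=N_j(s_j(u))-s_j(u)$ satisfy $p_j'=p_j-k_j$. Hence $p=p_0-p_1-p_2$ satisfies $p'\leq p$, so that $p(0)\geq e^{-u}p(u)$. Letting $u\to\infty$ gives $p(0)\geq0$.\hfill\qedsymbol

\begin{thebibliography}{99}
\bibitem{Shannon} C. E. Shannon, ``A mathematical theory of communication,'' \emph{Bell Syst. Tech. J.}, vol.~27, pp. 379--423 and 623--656, 1948.
\bibitem{Stam} A. J. Stam, ``Some inequalities satisfied by the quantities of information of Fisher and Shannon,'' \emph{Inf. Control}, vol.~2, pp. 101--112, 1959.
\bibitem{Blachman} N. M. Blachman, ``The convolution inequality for entropy powers,'' \emph{IEEE Trans. Inf. Theory}, vol.~11, pp. 267--271, 1965.
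\bibitem{Rioul} O. Rioul, ``Yet another proof of the entropy power inequality,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017; arXiv:1606.05969.
\bibitem{GK} L. Gavalakis and I. Kontoyiannis, ``Conditions for equality and stability in Shannon's and Tao's entropy power inequalities,'' arXiv:2509.14021, 2025.
\bibitem{BBN} K. Ball, F. Barthe, and A. Naor, ``Entropy jumps in the presence of a spectral gap,'' \emph{Duke Math. J.}, vol.~119, 2003.
\bibitem{CFP} T. A. Courtade, M. Fathi, and A. Pananjady, ``Quantitative stability of the entropy power inequality,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
\bibitem{EM} R. Eldan and D. Mikulincer, ``Stability of the Shannon--Stam inequality via the F\"ollmer process,'' \emph{Probab. Theory Relat. Fields}, vol.~177, 2020.
\bibitem{EGK} N. El Fartass, L. Gavalakis, and I. Kontoyiannis, ``$L^1$ stability of the entropy power inequality in $\R^d$ without moment assumptions,'' arXiv:2611.27790, 2026.
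\bibitem{Barron} A. R. Barron, ``Entropy and the central limit theorem,'' \emph{Ann. Probab.}, vol.~14, pp. 336--342, 1986.
\bibitem{Walters} P. Walters, \emph{An Introduction to Ergodic Theory}. Springer, 1982.
\bibitem{GNS} R. M. Gray, D. L. Neuhoff, and P. C. Shields, ``A generalization of Ornstein's $\bar d$ distance with applications to information theory,'' \emph{Ann. Probab.}, vol.~3, 1975.
\bibitem{Zamir} R. Zamir, ``A proof of the Fisher information inequality via a data processing argument,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.
\bibitem{Zhai} A. Zhai, ``A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate,'' \emph{Probab. Theory Relat. Fields}, vol.~170, 2018.
\bibitem{Bonis} T. Bonis, ``Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem,'' \emph{Probab. Theory Relat. Fields}, vol.~178, 2020.
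\bibitem{EMZ} R. Eldan, D. Mikulincer, and A. Zhai, ``The CLT in high dimensions: Quantitative bounds via martingale embedding,'' \emph{Ann. Probab.}, vol.~48, 2020.
\bibitem{CFP2} T. A. Courtade, M. Fathi, and A. Pananjady, ``Existence of Stein kernels under a spectral gap, and discrepancy bounds,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~55, 2019.
\bibitem{LMP} E. Lindenstrauss, D. Meiri, and Y. Peres, ``Entropy of convolutions on the circle,'' \emph{Ann. of Math.}, vol.~149, pp. 871--904, 1999.
\bibitem{Brown} L. D. Brown, ``A proof of the central limit theorem motivated by the Cram\'er--Rao inequality,'' in \emph{Statistics and Probability: Essays in Honor of C. R. Rao}. North-Holland, 1982.
\bibitem{MB} M. Madiman and A. Barron, ``Generalized entropy power inequalities and monotonicity properties of information,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.
\bibitem{Courtade} T. A. Courtade, ``A strong entropy power inequality,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
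\bibitem{GWSV} D. Guo, Y. Wu, S. Shamai, and S. Verd\'u, ``Estimation in Gaussian noise: Properties of the minimum mean-square error,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{PP} M. S. Pinsker and V. V. Prelov, ``Information rates in stationary Gaussian channels in weak-signal transmission,'' \emph{Probl. Inf. Transm.}, vol.~30, 1994.
\bibitem{FPW} H. Furstenberg, Y. Peres, and B. Weiss, ``Perfect filtering and double disjointness,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~31, 1995.
\bibitem{LS} R. S. Liptser and A. N. Shiryaev, \emph{Statistics of Random Processes I}, 2nd~ed. Springer, 2001.
\bibitem{VG} S. Verd\'u and D. Guo, ``A simple proof of the entropy-power inequality,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
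\bibitem{RZ} O. Rioul and R. Zamir, ``Equality in the matrix entropy-power inequality and blind separation of real and complex sources,'' arXiv:1901.06905, 2019.
\end{thebibliography}

\end{document}
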